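\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\title{Variational Fourier Features: The Limits of the Banach Space View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Fourier features give fast approximations to Gaussian process posteriors. Wild and Wynne justified them as continuous functionals of the sample path, under the condition that the Fourier basis lies in the range of the kernel integral operator. We prove that a stationary kernel meeting this condition must be periodic. We then determine what geometry the path space needs. No Hilbert space, and no Banach space of cotype $2$, makes the features continuous for a set of window sizes of positive measure. On the other hand, for every $q>2$ and a wide class of kernels, one space of cotype $q$ makes them continuous for all window sizes. The obstruction is a lower bound on the variance that a feature carries near the boundary of its window. For Mat\'ern kernels it also gives the exact order of the posterior variance of the features, which the variational posterior understates by a power of the sample size.
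\end{abstract}

\section{Introduction}

Regression with a Gaussian process (GP) prior has a closed form posterior, but a direct computation from $N$ observations takes $O(N^3)$ operations \citep{Rasmussen2006}. Variational methods lower this cost by passing the information in the data through $M\ll N$ linear \emph{features} of the process \citep{Titsias2009}.

The Fourier features of \citet{Hensman2018} are a particularly efficient choice. One fixes a window containing the data and pairs the process with trigonometric functions in the inner product of the reproducing kernel Hilbert space (RKHS) on that window. Sample paths do not belong to the RKHS, so the pairing needs an interpretation. \citet{Hensman2018} gave one for half-integer Mat\'ern kernels on an interval.

\citet{Wild2022} proposed a general interpretation. They regard the GP as a random element of a Banach space $E$ and take features from the dual $E^*$. Their Section 5.3 shows that pairing with a function $g$ defines such a feature if $g=T_kf$, where $T_k$ is the kernel integral operator and $f$ is square integrable. We call this the \emph{range condition}. When hyperparameters are learned, they require it for all the values that may occur.

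This leaves two questions. Which kernels satisfy the range condition for trigonometric $g$? When it fails, can a better choice of $E$ take its place?

\medskip
\noindent\textbf{Contributions:} We answer both questions for stationary kernels in any dimension. On a cube, the Fourier basis satisfies the range condition only if the kernel is periodic. For every kernel, even a single nonzero frequency fails it at almost every lengthscale (Theorem~\ref{thm:range}). Our main result, Theorem~\ref{thm:cotype}, shows that no other space of cotype $2$ can help, while cotype $q$ suffices for every $q>2$ whenever the RKHS contains the entire functions. The Banach space framework can therefore accommodate Fourier features in considerable generality, and a Hilbert space framework cannot. The negative results come from one boundary lower bound (Theorem~\ref{thm:boundary}), which needs no assumption on the spectral measure. For Mat\'ern-$\nu$ kernels in dimension $d$ we use it to show that a Fourier feature has posterior variance of order $N^{-1/(2\nu+d)}$, and to find the exact fractional range condition that holds (Theorem~\ref{thm:posterior}).

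\medskip
\noindent\textbf{Existing work:} The equation $T_kf=g$ is classical in trend estimation. For particular covariances its solution is known to involve point masses or derivatives at the endpoints \citep{Hajek1962,Dette2019}, and such terms appear in the formulas of \citet{Hensman2018}. In kernel approximation the range condition is the hypothesis for superconvergence, and \citet{Schaback2018} and \citet{Karvonen2025} relate it to hidden boundary conditions. Boundary effects are also known to limit the convergence rates of splines \citep{Rice1983,Johnson1998}. We are not aware of an earlier obstruction that applies to every stationary kernel, or to every choice of Hilbert space. The closest result of the latter kind is due to \citet{Steinwart2024}, who shows that the paths of rough GPs lie in no RKHS. Theorem~\ref{thm:cotype} also applies to smooth processes, whose paths do lie in an RKHS. Techniques taken from other work are credited where they are used.

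\section{Fourier Features and Gaussian Random Elements}\label{sec:setup}

Throughout, $k\colon\bbR^d\to\bbR$ is continuous and positive definite, and $F$ is a measurable centred GP on $\bbR^d$ with covariance $k(x-x')$. The set $\calX\subset\bbR^d$ is compact and convex. It contains the closed ball of radius $r>0$ about the origin and lies in the one of radius $R$. The \emph{windows} are the dilates $t\calX$ for $0<t\le1$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

It is convenient to combine sines and cosines into $e_\omega(x)=\exp(i\omega\cdot x)$. We therefore use complex random variables, with $\langle U,V\rangle=\bbE[U\overline V]$ and $\|U\|^2=\langle U,U\rangle$. For $A\subset\bbR^d$ let $\calG_A$ be the closed span of $\{F(x):x\in A\}$ in $L^2(\bbP)$, and let $P_A$ be the orthogonal projection onto it. We abbreviate $P_{t\calX}$ to $P_t$. By stationarity, $S_zF(x)=F(x+z)$ defines a unitary operator $S_z$ on $\calG_{\bbR^d}$.

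\medskip
\noindent\textbf{Features:} The map sending $U$ to the function $x\mapsto\langle U,F(x)\rangle$ is an isometry from $\calG_A$ onto the complex RKHS $H_k(A)$ \citep{Berlinet2004}. If $e_\omega\in H_k(A)$, the \emph{Fourier feature} $U_{A,\omega}$ is the unique element of $\calG_A$ with
\begin{equation}\label{eq:def}
\langle U_{A,\omega},F(x)\rangle=e_\omega(x)\qquad\text{for all }x\in A.
\end{equation}
Its real and imaginary parts are the cosine and sine features of \citet{Hensman2018}. We write $U_{t,\omega}$ for $U_{t\calX,\omega}$. Statements about Fourier features refer to those that exist. Uniqueness in \eqref{eq:def} gives
\begin{equation}\label{eq:rules}
U_{B,\omega}=P_BU_{A,\omega}\quad\text{for }B\subset A,
\qquad
U_{A+z,\omega}=e^{i\omega\cdot z}S_zU_{A,\omega}.
\end{equation}

Call $k$ \emph{rich} if $H_k(\calX)$ contains the restriction of every entire function on $\bbC^d$. All the $U_{t,\omega}$ then exist. Multiplying by a smooth cutoff shows that $k$ is rich if it has a spectral density bounded below by an inverse polynomial. This covers the Mat\'ern-$\nu$ kernels for all $\nu>0$, whose spectral density is
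\begin{equation}\label{eq:matern}
\psi(\xi)=c\,(\kappa^2+|\xi|^2)^{-s},\qquad s=\nu+d/2,\quad\kappa>0,
\end{equation}
and it covers their tensor products.

\medskip
\noindent\textbf{Path spaces:} A random element $F$ of a separable real Banach space $E$ is a centred \emph{Gaussian random element} (GRE) if the pairing $(F,L)_E$ is centred Gaussian for each $L\in E^*$. A \emph{path space} is such an $E$, continuously embedded in $L^1(\calX)$, in which $F|_\calX$ is a centred GRE. Examples are $L^2(\calX)$ and, when the paths are continuous, $C(\calX)$. A variable $U$ is \emph{realised on $E$} if
\[
U=(F,L)_E+i(F,L')_E\quad\text{almost surely, for some }L,L'\in E^*.
\]
This is what the framework of \citet{Wild2022} asks of a feature.

Write $F[f]=\int fF\,dx$ and $F[\mu]=\int F\,d\mu$ for the mean square integrals against a function and a finite measure. With $T_kf(x)=\int_\calX k(x-y)f(y)\,dy$, the range condition $T_kf=e_\omega$ is equivalent to $U_{1,\omega}=F[f]$. It thus says that the feature is realised on $L^2(\calX)$, or in other words that it is an inter-domain feature.

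\subsection{Example: The Ornstein--Uhlenbeck Process}\label{sec:OU}

Let $k(x)=e^{-|x|}$ and $\calX=[-1,1]$. Integrating by parts in the RKHS inner product gives
\begin{equation}\label{eq:OU}
2U_{t,\omega}=(1+\omega^2)\int_{-t}^te^{i\omega x}F(x)\,dx+(1+i\omega)e^{i\omega t}F(t)+(1-i\omega)e^{-i\omega t}F(-t).
\end{equation}
All of these features are realised on $C(\calX)$. Because of the endpoint terms, hiding a layer of width $h$ at each end of the window leaves the feature with conditional variance of order $h$. For a feature $F[f]$ with $f\in L^2$ that variance is $o(h)$, so the range condition fails. The next section obtains the same order $h$ without any formula for the feature.

\section{Fourier Features and the Boundary of the Window}\label{sec:boundary}

For $U\in\calG_{\bbR^d}$ define
\[
\sd_t(U)=\|U-P_tU\|,
\]
the conditional standard deviation of $U$ given the path on $t\calX$. It is a seminorm bounded by $\|U\|$.

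Let $U=U_{t,\omega}$ and $V=U_{t,\eta}$. Take $0<h<t$ and $|z|\le rh$, and put $A=t\calX\cap(t\calX-z)$. By convexity, both $A$ and $A+z$ lie between $(t-h)\calX$ and $t\calX$. From \eqref{eq:rules},
\begin{equation}\label{eq:shift}
P_{A+z}U=e^{i\omega\cdot z}S_zP_AU,
\end{equation}
and likewise for $V$. Hence
\[
\langle P_{A+z}U,P_{A+z}V\rangle=e^{i(\omega-\eta)\cdot z}\langle P_AU,P_AV\rangle .
\]
For $B=A$ and for $B=A+z$ we have
\[
|\langle U,V\rangle-\langle P_BU,P_BV\rangle|=|\langle U-P_BU,V-P_BV\rangle|\le\sd_{t-h}(U)\sd_{t-h}(V).
\]
It follows that $|1-e^{i(\omega-\eta)\cdot z}|\,|\langle U,V\rangle|\le2\sd_{t-h}(U)\sd_{t-h}(V)$. Choosing $z$ of length $rh$ and parallel to $\omega-\eta$ proves the following.

\begin{lemma}\label{lem:pair}
For any two Fourier features on $t\calX$ and any $0<h<t$,
\[
\sd_{t-h}(U_{t,\omega})\,\sd_{t-h}(U_{t,\eta})\ \ge\ \Big|\sin\frac{rh|\omega-\eta|}{2}\Big|\,|\langle U_{t,\omega},U_{t,\eta}\rangle| .
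\]
\end{lemma}

Using a symmetry to express an inner product through boundary terms is an old idea. It underlies the Christoffel--Darboux formulas of one-dimensional prediction theory \citep{Dym1976} and identities of Pohozaev type \citep{RosOton2014}. The inequality above has the advantage that no boundary trace has to exist.

Lemma~\ref{lem:pair} turns an upper bound for one feature into a lower bound for any feature correlated with it. Lebesgue's theorem on monotone functions supplies the upper bound at almost every window size, which leads to the next result.

\begin{theorem}\label{thm:boundary}
\leavevmode
\begin{enumerate}
\item There are a Lebesgue null set $\calT$ and a countable set $\Lambda\subset\bbR^d$, depending only on $k$ and $\calX$, such that every Fourier feature with $t\in(0,1)\setminus\calT$ and $\omega\notin\Lambda$ satisfies
\begin{equation}\label{eq:lower}
\liminf_{h\downarrow0}\ h^{-1}\sd_{t-h}(U_{t,\omega})^2>0 .
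\end{equation}
\item If $k$ is rich, one may take $\Lambda=\emptyset$.
\item If $k$ is rich and has a spectral density that is non-increasing along rays from the origin, then $\sd_{t-h}(U_{t,\omega})^2\asymp h$ as $h\downarrow0$, for every $t\in(0,1]$ and every $\omega$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sup:boundary} of the Supplement. The third statement includes all Mat\'ern kernels and shows that the order in \eqref{eq:lower} is sharp. The set $\Lambda$ is needed in general. For $k(x)=\cos x$, the features with $\omega=\pm1$ are determined by the path on any interval.

\section{Fourier Features as Inter-domain Features}\label{sec:range}

We now apply these bounds to the two path spaces used by \citet{Wild2022}. Functionals on $L^2(\calX)$ always have conditional variance $o(h)$. So do functionals on $C(\calX)$, that is, finite measures, if $k$ is differentiable at the origin. Write $k_\ell=k(\cdot/\ell)$ for the kernel with lengthscale $\ell$.

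\begin{theorem}\label{thm:range}
\leavevmode
\begin{enumerate}
\item Let $\calX=[-\frac12,\frac12]^d$. The functions $e_{2\pi m}$, $m\in\bbZ^d$, all lie in the range of $T_k$ if and only if $k$ is $\bbZ^d$-periodic with strictly positive Fourier coefficients.
\item Let $\calX$ be general and $\omega\ne0$. For almost every $\ell>0$, the function $e_\omega$ is not in the range of $T_{k_\ell}$. If $k$ is differentiable at the origin, then for almost every $\ell>0$ there is no finite complex measure $\mu$ on $\calX$ with $e_\omega=\int k_\ell(\cdot-y)\,d\mu(y)$ on $\calX$.
\item For Mat\'ern-$\nu$ kernels, the first conclusion of part 2 holds for all $\ell>0$ and $\omega\in\bbR^d$. If $\nu>1/2$, so does the second.
\end{enumerate}
\end{theorem}

See Section~\ref{sup:range} of the Supplement for the proof. By part 2, no stationary kernel meets the range condition throughout an interval of lengthscales, even if only one sine and cosine pair is used. By \eqref{eq:OU}, the statement about measures is false at $\nu=1/2$.

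The computation of \citet{Wild2022} remains valid whenever its hypothesis holds. In particular, their application to the spherical harmonic features of \citet{Dutordoir2020} is unaffected, since a sphere has no boundary.

\section{Fourier Features and the Geometry of the Path Space}\label{sec:cotype}

A smaller path space has a larger dual. One may therefore hope to realise the features on a Sobolev space, or on some other Hilbert space adapted to the kernel. The window is a tuning parameter of the method, so the space should work for a range of window sizes. Whether this is possible depends on the cotype of the space.

A Banach space $E$ has \emph{cotype} $q\in[2,\infty)$ if
\[
\Big(\sum_j\|f_j\|_E^q\Big)^{1/q}\le C\Big(\bbE\Big\|\sum_j\gamma_jf_j\Big\|_E^2\Big)^{1/2}
\]
for all finite families $f_j\in E$, where the $\gamma_j$ are independent standard Gaussians \citep[Chapters 11 and 12]{Diestel1995}. Hilbert spaces have cotype $2$, as do the Lebesgue and Sobolev spaces with exponent $1\le p\le2$. For $q>2$ the space $\ell^q$ has cotype $q$. Cotype $q$ implies every larger cotype, and it passes to subspaces and finite direct sums.

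\begin{theorem}\label{thm:cotype}
Let $\Lambda$ be the countable set of Theorem~\ref{thm:boundary}, taken empty if $k$ is rich.
\begin{enumerate}
\item Let $E$ be any path space of cotype $2$. For almost every $t\in(0,1)$, no Fourier feature $U_{t,\omega}$ with $\omega\notin\Lambda$ is realised on $E$.
\item Let $k$ be rich and $2<q<\infty$. There is a path space of cotype $q$ on which $U_{t,\omega}$ is realised for every $t\in(0,1]$ and every $\omega\in\bbR^d$.
\item If $k$ is rich and $F$ has continuous paths, there is a path space, continuously embedded in $C(\calX)$, on which all these features are realised.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sup:cotype} of the Supplement. A nonzero harmonic of a cubic window has frequency proportional to $1/t$, so it lies in $\Lambda$ for only countably many $t$. Part 1 therefore excludes all nonconstant harmonics at almost every window size, for every kernel.

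An exceptional set of windows must be allowed. For rich $k$, the construction in the Supplement also produces a Hilbert path space serving any prescribed countable set of window sizes.

On the space in part 3, point observations and Fourier features are both continuous. The regression and variational formulas in Sections 3 and 4 of \citet{Wild2022} apply there without change. This places Fourier features within their framework for every Mat\'ern kernel in every dimension.

\section{Posterior Variance of Fourier Features}\label{sec:posterior}

The boundary bound also limits how fast a feature can be learned. Suppose we observe $Y_n=F(x_n)+\epsilon_n$ for $n=1,\dots,N$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. We measure the smoothness of $F$ by
\[
\rho_p(\delta)=\sup_{|z|\le\delta}\|(I-S_z)^pF(0)\|,\qquad p\in\bbN .
\]
For a Mat\'ern-$\nu$ kernel and $p>\nu$, \eqref{eq:matern} gives $\rho_p(\delta)^2\le\int\min(2,\delta|\xi|)^{2p}\psi(\xi)\,d\xi=O(\delta^{2\nu})$.

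Given real features $U_1,\dots,U_M$, let $C_{LL}$ be their prior covariance matrix, and let $C_{LD}=C_{DL}^\top$ be their covariance with $F(x_1),\dots,F(x_N)$. Under the optimal variational posterior $Q^*$ their covariance is \citep{Titsias2009,Wild2022}
\begin{equation}\label{eq:Sigma}
\Sigma^*=C_{LL}\big(C_{LL}+\sigma^{-2}C_{LD}C_{DL}\big)^{-1}C_{LL}.
\end{equation}
When the inputs are random they are independent of $F$ and of the noise. Posterior variances are then conditional on the inputs, and $\bbE_X$ averages over them.

\begin{theorem}\label{thm:posterior}
\leavevmode
\begin{enumerate}
\item Suppose $\rho_p(\delta)=O(\delta^\nu)$ for some $p\in\bbN$ and $\nu>0$, and let $U_{t,\omega}$ satisfy \eqref{eq:lower}. There is $c>0$ such that, for every $N$ and all inputs in $t\calX$,
\[
\Var(U_{t,\omega}\mid Y)\ge cN^{-1/(2\nu)} .
\]
\item Let $k$ be Mat\'ern-$\nu$ and let the inputs be independent and uniform on $\calX$. Let $Q^*$ be built from a fixed finite set of linearly independent sine and cosine features on $\calX$ that includes those of frequency $\omega$. Then, as $N\to\infty$,
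\[
\bbE_X\Var(U_{1,\omega}\mid Y)\asymp N^{-1/(2\nu+d)},
\qquad
\bbE_X\Var_{Q^*}(U_{1,\omega})=O(N^{-1}).
\]
\item Let $k$ be Mat\'ern-$\nu$, $\omega\in\bbR^d$ and $\theta>0$. Then $e_\omega$ is in the range of $T_k^{(1+\theta)/2}$ if and only if $\theta<1/(2\nu+d)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sup:posterior} of the Supplement. The rate in part 2 gets worse as the prior gets smoother. For Mat\'ern-$5/2$ on an interval, the true variance of a feature has order $N^{-1/6}$ while $Q^*$ reports $O(N^{-1})$.

Part 3 measures the distance to the range condition, which is the case $\theta=1$. The argument of \citet{Wild2022} moves a factor $T_k^{1/2}$ from $e_\omega$ onto $F$, and one might try to move a smaller factor $T_k^{\theta/2}$ instead. However, $T_k^{\theta/2}F$ lies in the RKHS only if the eigenvalues of $T_k$ satisfy $\sum_j\lambda_j^\theta<\infty$. Since $\lambda_j\asymp j^{-(2\nu+d)/d}$ \citep[Section 2.3]{Karvonen2025}, this requires $\theta>d/(2\nu+d)$. No $\theta$ meets both requirements.

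\section{Conclusion}

Outside negligible sets of windows and frequencies, a Fourier feature of a stationary GP keeps variance at least of order $h$ in a boundary layer of width $h$. This rules out the range condition at almost every lengthscale, it rules out path spaces of cotype $2$, and it slows the learning of the features from data. For rich kernels any cotype above $2$ is enough, so the passage from Hilbert to Banach spaces is both necessary and sufficient.

Our results concern features determined by the path inside the window. They do not exclude inter-domain features that achieve \eqref{eq:def} by also using the path outside it. The comparison with $Q^*$ is for a fixed set of features, and we have not treated the case where $M$ grows with $N$.

\begin{thebibliography}{99}

\bibitem[Aronszajn(1950)]{Aronszajn1950}
N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

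\bibitem[Berlinet and Thomas-Agnan(2004)]{Berlinet2004}
A.~Berlinet and C.~Thomas-Agnan. \emph{Reproducing Kernel Hilbert Spaces in Probability and Statistics}. Kluwer, 2004.

\bibitem[Bogachev(1998)]{Bogachev1998}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Chobanjan and Tarieladze(1977)]{Chobanjan1977}
S.~A. Chobanjan and V.~I. Tarieladze. Gaussian characterizations of certain Banach spaces. \emph{Journal of Multivariate Analysis}, 7:183--203, 1977.

\bibitem[Ciesielski(1961)]{Ciesielski1961}
Z.~Ciesielski. H\"older conditions for realizations of Gaussian processes. \emph{Transactions of the American Mathematical Society}, 99:403--413, 1961.

\bibitem[Dette et~al.(2019)]{Dette2019}
H.~Dette, A.~Pepelyshev, and A.~Zhigljavsky. The BLUE in continuous-time regression models with correlated errors. \emph{Annals of Statistics}, 47:1928--1959, 2019.

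\bibitem[Diestel et~al.(1995)]{Diestel1995}
J.~Diestel, H.~Jarchow, and A.~Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.

\bibitem[Dutordoir et~al.(2020)]{Dutordoir2020}
V.~Dutordoir, N.~Durrande, and J.~Hensman. Sparse Gaussian processes with spherical harmonic features. In \emph{ICML}, 2020.

\bibitem[Dym and McKean(1976)]{Dym1976}
H.~Dym and H.~P. McKean. \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.

\bibitem[H\'ajek(1962)]{Hajek1962}
J.~H\'ajek. On linear statistical problems in stochastic processes. \emph{Czechoslovak Mathematical Journal}, 12:404--444, 1962.

\bibitem[Hensman et~al.(2018)]{Hensman2018}
J.~Hensman, N.~Durrande, and A.~Solin. Variational Fourier features for Gaussian processes. \emph{Journal of Machine Learning Research}, 18(151):1--52, 2018.

\bibitem[Johnson(1998)]{Johnson1998}
M.~J. Johnson. A bound on the approximation order of surface splines. \emph{Constructive Approximation}, 14:429--438, 1998.

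\bibitem[Karvonen et~al.(2025)]{Karvonen2025}
T.~Karvonen, G.~Santin, and T.~Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.

\bibitem[Opper and Vivarelli(1999)]{Opper1999}
M.~Opper and F.~Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. In \emph{Advances in Neural Information Processing Systems 11}, 1999.

\bibitem[Rasmussen and Williams(2006)]{Rasmussen2006}
C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Rice and Rosenblatt(1983)]{Rice1983}
J.~Rice and M.~Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. \emph{Annals of Statistics}, 11:141--156, 1983.

\bibitem[Ros-Oton and Serra(2014)]{RosOton2014}
X.~Ros-Oton and J.~Serra. The Pohozaev identity for the fractional Laplacian. \emph{Archive for Rational Mechanics and Analysis}, 213:587--628, 2014.

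\bibitem[Schaback(2018)]{Schaback2018}
R.~Schaback. Superconvergence of kernel-based interpolation. \emph{Journal of Approximation Theory}, 235:1--19, 2018.

\bibitem[Steinwart(2024)]{Steinwart2024}
I.~Steinwart. When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898, 2024.

\bibitem[Titsias(2009)]{Titsias2009}
M.~Titsias. Variational learning of inducing variables in sparse Gaussian processes. In \emph{AISTATS}, 2009.

\bibitem[Wild and Wynne(2022)]{Wild2022}
V.~Wild and G.~Wynne. Variational Gaussian processes: a functional analysis view. In \emph{AISTATS}, 2022. arXiv:2110.12798.

\end{thebibliography}

\newpage
\begin{center}
\textbf{\Large Supplement}
\end{center}

\section{Proofs of Section~\ref{sec:boundary}: Fourier Features and the Boundary of the Window}\label{sup:boundary}

We first record a consequence of richness. If $k$ is rich, restriction maps the Fr\'echet space of entire functions into $H_k(\calX)$. Its graph is closed, because convergence in either space implies pointwise convergence on $\calX$. Hence, for some $b>0$,
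\[
\|g\|_{H_k(\calX)}\le C\sup\{|g(z)|:|z_1|,\dots,|z_d|\le b\}.
\]
Let $Z_\alpha\in\calG_\calX$ be the real variable corresponding to the monomial $x^\alpha$. Then
\begin{equation}\label{eq:series}
U_{t,\omega}=\sum_{\alpha\in\bbN_0^d}\frac{(i\omega)^\alpha}{\alpha!}P_tZ_\alpha,
\qquad 0<\|Z_\alpha\|\le Cb^{|\alpha|}.
\end{equation}
In particular $\omega\mapsto U_{t,\omega}$ is locally Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
By Lemma~\ref{lem:pair}, the bound \eqref{eq:lower} follows once we find a frequency $\eta\ne\omega$ with
\begin{equation}\label{eq:partner}
\langle U_{t,\omega},U_{t,\eta}\rangle\ne0
\qquad\text{and}\qquad
\sd_{t-h}(U_{t,\eta})^2=O(h).
\end{equation}
For any variable $V$, the function $t\mapsto\|P_tV\|^2$ is non-decreasing, so it has a finite derivative outside a null set $\calT(V)$. For $t\in(0,1)\setminus\calT(V)$,
\begin{equation}\label{eq:lebesgue}
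\sd_{t-h}(P_tV)^2=\|P_tV\|^2-\|P_{t-h}V\|^2=O(h).
\end{equation}

For the first statement, let $\calP_n$ be the set of $(t,\omega)\in(0,1)\times\bbR^d$ for which $U_{t,\omega}$ exists and has norm at most $n$. Choose a countable dense subset $D_n\subset\calP_n$, and let $\Lambda$ consist of the frequencies occurring in $\bigcup_nD_n$. For each open ball $B\subset\bbR^d$ with rational centre and radius, put
\[
t_{n,B}=\sup\{t:(t,\omega)\in\calP_n\text{ for some }\omega\in B\},
\]
with $\sup\emptyset=0$. Let $\calT$ be the union of the countable set of all $t_{n,B}$ and the sets $\calT(U_{t',\eta})$ for $(t',\eta)\in\bigcup_nD_n$. This is a null set.

Suppose $(t,\omega)\in\calP_n$ with $t\notin\calT$ and $\omega\notin\Lambda$. Every rational ball $B$ containing $\omega$ has $t<t_{n,B}$. So the open set $(t,1)\times B$ meets $\calP_n$, and hence it meets $D_n$. We obtain $(t_j,\eta_j)\in D_n$ with $t_j>t$ and $\eta_j\to\omega$. Also $\eta_j\ne\omega$, because $\omega\notin\Lambda$.

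The variables $U_{t,\eta_j}=P_tU_{t_j,\eta_j}$ have norm at most $n$. By \eqref{eq:def}, their inner products with each $F(x)$, $x\in t\calX$, converge to those of $U_{t,\omega}$. They therefore converge weakly to $U_{t,\omega}$ in $\calG_{t\calX}$, so
\[
\langle U_{t,\omega},U_{t,\eta_j}\rangle\to\|U_{t,\omega}\|^2>0.
\]
Together with \eqref{eq:lebesgue}, this gives \eqref{eq:partner} for $\eta=\eta_j$ with any fixed large $j$.

For the second statement, take $\calT=\bigcup_{\eta\in\mathbb Q^d}\calT(U_{1,\eta})$. By continuity in the frequency and \eqref{eq:lebesgue}, any rational $\eta\ne\omega$ close enough to $\omega$ satisfies \eqref{eq:partner}.

For the third statement, replacing $\calX$ by $t\calX$ reduces us to $t=1$. Let $\psi$ be the spectral density and put $\tau=1-h$. The kernel $k'=k(\tau\,\cdot)$ has spectral density $\tau^{-d}\psi(\xi/\tau)\le\tau^{-d}\psi(\xi)$. Thus $\tau^{-d}k-k'$ is positive definite, which implies $\|g\|^2_{H_k(\calX)}\le\tau^{-d}\|g\|^2_{H_{k'}(\calX)}$ \citep{Aronszajn1950}. A change of variables gives
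\[
\|P_\tau U_{1,\omega}\|^2=\|e_\omega\|^2_{H_k(\tau\calX)}=\|e_{\tau\omega}\|^2_{H_{k'}(\calX)}\ge\tau^d\|U_{1,\tau\omega}\|^2 .
\]
By the local Lipschitz property,
\[
\sd_{1-h}(U_{1,\omega})^2\le\|U_{1,\omega}\|^2-\tau^d\|U_{1,\tau\omega}\|^2=O(h).
\]
This is the required upper bound. It holds for every frequency, so any $\eta\ne\omega$ close enough to $\omega$ satisfies \eqref{eq:partner}, and the lower bound follows.
\end{proof}

\section{Proofs of Section~\ref{sec:range}: Fourier Features as Inter-domain Features}\label{sup:range}

\begin{lemma}\label{lem:integrals}
Let $f\in L^2(t\calX)$, and let $\mu$ be a finite complex measure on $t\calX$.
\begin{enumerate}
\item $\sd_{t-h}(F[f])^2=o(h)$ as $h\downarrow0$.
\item $\sd_{t-h}(F[\mu])\le\|\mu\|_{TV}\,\rho_p(Rh)$ whenever $0<ph<t$. In particular, $\sd_{t-h}(F[\mu])^2=o(h)$ if $k$ is differentiable at the origin.
\end{enumerate}
\end{lemma}

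\begin{proof}
The layer $B_h=t\calX\setminus(t-h)\calX$ has volume $O(h)$. The part of the integral over $(t-h)\calX$ lies in $\calG_{(t-h)\calX}$. Therefore
\[
\sd_{t-h}(F[f])^2\le k(0)\Big(\int_{B_h}|f|\Big)^2\le k(0)\,|B_h|\int_{B_h}|f|^2=o(h).
\]

For the second statement, let $x\in t\calX$ and $z=-(h/t)x$, so that $|z|\le Rh$. The points $x+jz$ for $1\le j\le p$ lie in $(t-h)\calX$. Hence $F(x)$ differs from $(I-S_z)^pF(x)$ by an element of $\calG_{(t-h)\calX}$. This gives $\sd_{t-h}(F(x))\le\rho_p(Rh)$, and we integrate against $|\mu|$. Finally, if the even function $k$ is differentiable at the origin, then $\rho_1(\delta)^2=2\sup_{|z|\le\delta}(k(0)-k(z))=o(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
For the first statement write $g_m=e_{2\pi m}$. If $k$ is periodic, then $g_m$ is an eigenfunction of $T_k$ and the eigenvalue is the corresponding Fourier coefficient. This proves sufficiency.

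Conversely, suppose $T_kf_m=g_m$ with $f_m\in L^2(\calX)$ for all $m$. Both sides are continuous, so they agree at every point of $\calX$, and $U_m\coloneqq U_{1,2\pi m}=F[f_m]$. By Lemma~\ref{lem:integrals}, the left side of Lemma~\ref{lem:pair} is $o(h)$ for any two of these features. For $m\ne n$ this forces
\[
0=\langle U_m,U_n\rangle=\int_\calX f_m(x)\langle F(x),U_n\rangle\,dx=\int_\calX f_m\overline{g_n}\,dx .
\]
For $m=n$ the last integral equals $\|U_m\|^2>0$. Since $(g_n)$ is an orthonormal basis of $L^2(\calX)$, we get $f_m=\|U_m\|^2g_m$. With $c_m=\|U_m\|^{-2}$, this means
\begin{equation}\label{eq:eigen}
\int_\calX k(x-y)g_m(y)\,dy=c_mg_m(x)\qquad\text{for all }x\in\calX,\ m\in\bbZ^d.
\end{equation}
Let $u$ be a coordinate unit vector. We have $g_m(u/2)=g_m(-u/2)$ for all $m$. By \eqref{eq:eigen}, the continuous functions $k(u/2-\cdot)$ and $k(-u/2-\cdot)$ have the same Fourier coefficients, so they agree on $\calX$. Evaluating at $-u/2$ gives $k(u)=k(0)$. Hence $F(u)=F(0)$ almost surely, and $k(x-u)=k(x)$ for every $x\in\bbR^d$. So $k$ is periodic, and \eqref{eq:eigen} at $x=0$ identifies its Fourier coefficients as the $c_m>0$.

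For the second statement, suppose $e_\omega=\int k_\ell(\cdot-y)\,d\mu(y)$ on $\calX$, where either $\mu$ has a density in $L^2(\calX)$ or $k$ is differentiable at the origin. Let $\mu'$ be the image of $\mu$ under $y\mapsto y/\ell$. Rescaling shows that $U_{\ell^{-1}\calX,\ell\omega}=F[\mu']$.

Fix $n\in\bbN$, and let $\calT_n$ and $\Lambda_n$ be given by Theorem~\ref{thm:boundary} with $n\calX$ in place of $\calX$. For $\ell>1/n$, the set $\ell^{-1}\calX$ is the dilate of $n\calX$ by $t=1/(n\ell)<1$. Lemma~\ref{lem:integrals} shows that $F[\mu']$ violates \eqref{eq:lower}. Therefore $1/(n\ell)\in\calT_n$ or $\ell\omega\in\Lambda_n$. Since $\omega\ne0$, such $\ell$ form a null set. Taking the union over $n$ proves the claim.

For the third statement, each $k_\ell$ is a Mat\'ern kernel, and it is differentiable at the origin when $\nu>1/2$. Apply Lemma~\ref{lem:integrals} and part 3 of Theorem~\ref{thm:boundary} to $k_\ell$ with $t=1$.
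\end{proof}

\section{Proofs of Section~\ref{sec:cotype}: Fourier Features and the Geometry of the Path Space}\label{sup:cotype}

\subsection*{Spaces of cotype 2 do not realise the features}

The first lemma is a form of the known fact that Gaussian measures on spaces of cotype $2$ are images of Gaussian measures on Hilbert spaces; see \citet{Chobanjan1977}. We include the short derivation.

\begin{lemma}\label{lem:factor}
Let $E$ be a path space of cotype $2$. There are a separable Hilbert space $W$ and a Hilbert--Schmidt operator $J\colon W\to L^2(\bbP)$ whose range contains every variable realised on $E$.
\end{lemma}

\begin{proof}
We work over the reals and complexify at the end. By Fernique's theorem, $\bbE\|F\|_E^2<\infty$. Let $H$ be the closure of $\{(F,L)_E:L\in E^*\}$ in $L^2(\bbP)$. Define $u\colon H\to E$ by $uV=\bbE[VF]$, so that $u^*L=(F,L)_E$.

Let $V_1,\dots,V_n\in H$ satisfy $\sum_j\langle V_j,V\rangle^2\le\|V\|^2$ for all $V\in H$. Taking $V=u^*L$ shows that the covariance of $\sum_j\gamma_juV_j$ is dominated by that of $F$. For centred Gaussian elements, domination of covariances implies domination of the second moments of the norm \citep[Section 3.3]{Bogachev1998}. Cotype $2$ now gives
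\[
\sum_j\|uV_j\|_E^2\le C\,\bbE\Big\|\sum_j\gamma_juV_j\Big\|_E^2\le C\,\bbE\|F\|_E^2 .
\]
This says that $u$ is $2$-summing. By Pietsch's factorisation theorem, $u=u_2u_1$, where $u_1\colon H\to W$ is a $2$-summing operator into a Hilbert space and $u_2\colon W\to E$ is bounded. Between Hilbert spaces, $2$-summing operators are Hilbert--Schmidt \citep[Theorems 2.13 and 4.10]{Diestel1995}. We may replace $W$ by the closure of the range of $u_1$, which is separable. Since $u^*=u_1^*u_2^*$, the operator $J=u_1^*$ has the required property.
\end{proof}

The next lemma extends part 1 of Lemma~\ref{lem:integrals} to an arbitrary Hilbert space, at almost every window size. It compares the layer just inside the window with the layer just outside it.

\begin{lemma}\label{lem:HS}
Let $W$ be a separable Hilbert space and let $J\colon W\to L^2(\bbP)$ be Hilbert--Schmidt. For almost every $t\in(0,1)$, every $U\in J(W)\cap\calG_{t\calX}$ satisfies $\sd_{t-h}(U)^2=o(h)$.
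\end{lemma}

\begin{proof}
Let $(w_n)$ be dense in $W$. The functions $\phi(t)=\|P_tJ\|_{HS}^2$ and $\phi_n(t)=\|P_tJw_n\|^2$ are finite and non-decreasing. At almost every $t$ they all have finite derivatives. Fix such a $t$ and put
\[
J_h^-=h^{-1/2}(P_t-P_{t-h})J,\qquad J_h^+=h^{-1/2}(P_{t+h}-P_t)J .
\]
The squared Hilbert--Schmidt norms of $J_h^\pm$ are difference quotients of $\phi$. So the operator norms of $J_h^\pm$ stay bounded as $h\downarrow0$. Both $\|J_h^-w_n\|^2$ and $\|J_h^+w_n\|^2$ tend to $\phi_n'(t)$. By density and the uniform bound,
\[
\|J_h^-w\|-\|J_h^+w\|\to0\qquad\text{for every }w\in W .
\]
If $U=Jw\in\calG_{t\calX}$, then $P_{t+h}U=P_tU=U$, so $J_h^+w=0$. Hence $h^{-1/2}\sd_{t-h}(U)=\|J_h^-w\|\to0$.
\end{proof}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:cotype}]
Take $J$ from Lemma~\ref{lem:factor}, and let $t$ lie outside the null sets of Lemma~\ref{lem:HS} and Theorem~\ref{thm:boundary}. A feature $U_{t,\omega}$ realised on $E$ lies in $J(W)\cap\calG_{t\calX}$, so $\sd_{t-h}(U_{t,\omega})^2=o(h)$. If $\omega\notin\Lambda$, this contradicts \eqref{eq:lower}.
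\end{proof}

\subsection*{A space of any larger cotype realises all of them}

We use the standard device of shrinking a space of full measure until given measurable functionals become continuous; see \citet{Bogachev1998} for background. The version below keeps track of the geometry.

\begin{lemma}\label{lem:shrink}
Let $E_0=L^2(\calX)$, or let $E_0=C(\calX)$ if $F$ has continuous paths. Let $2\le q<\infty$, and let $V_1,V_2,\ldots\in\calG_\calX$ be real with $\sum_m\|V_m\|^q<\infty$. There is a path space $E$, continuously embedded in $E_0$ and isometric to a closed subspace of $E_0\oplus_q\ell^q$, on which $\sum_ma_mV_m$ is realised for every complex sequence $a\in\ell^1$.
\end{lemma}

\begin{proof}
Each $F(x)$, $x\in\calX$, is a mean square limit of local averages within $\calX$. So the variables $(F,L)_{E_0}$ are dense among the real elements of $\calG_\calX$. Choose $L'_{mj}\in E_0^*$ with $L'_{m0}=0$ and $\|V_m-(F,L'_{mj})_{E_0}\|\le4^{-j}\|V_m\|$. For $j\ge1$ put $L_{mj}=2^j(L'_{mj}-L'_{m,j-1})$. Then
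\begin{equation}\label{eq:telescope}
V_m=\sum_{j\ge1}2^{-j}(F,L_{mj})_{E_0},\qquad\|(F,L_{mj})_{E_0}\|\le5\cdot2^{-j}\|V_m\| .
\end{equation}
Let $E$ consist of the $f\in E_0$ for which
\[
\|f\|_E^q\coloneqq\|f\|_{E_0}^q+\sum_{m,j}|(f,L_{mj})_{E_0}|^q<\infty .
\]
The map $f\mapsto\big(f,((f,L_{mj})_{E_0})_{m,j}\big)$ is an isometry into $E_0\oplus_q\ell^q$. Its image is closed because each $L_{mj}$ is continuous. Thus $E$ is a separable Banach space.

By \eqref{eq:telescope} and the formula for Gaussian moments, $\bbE\sum_{m,j}|(F,L_{mj})_{E_0}|^q<\infty$. So $F\in E$ almost surely. By the Hahn--Banach theorem, the elements of $E^*$ are the functionals $L+\sum_{m,j}a_{mj}L_{mj}$ with $L\in E_0^*$ and $(a_{mj})\in\ell^{q/(q-1)}$. Applied to $F$, each is an almost sure limit of centred Gaussian variables. Hence $E$ is a path space.

Given a real $a\in\ell^1$, take $L=0$ and $a_{mj}=2^{-j}a_m$. The resulting series converges both almost surely and in $L^2(\bbP)$, and by \eqref{eq:telescope} its sum is $\sum_ma_mV_m$. For complex $a$, treat real and imaginary parts separately.
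\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem~\ref{thm:cotype}]
The process $t\mapsto P_tZ_\alpha$ has the covariance of a time-changed Brownian motion. We expand it in the Haar system, as in the L\'evy--Ciesielski construction \citep{Ciesielski1961}.

Put $\widetilde Z_\alpha=Z_\alpha/\|Z_\alpha\|$ and $\tau_\alpha(t)=\|P_t\widetilde Z_\alpha\|^2\in[0,1]$. The projections are nested, so
\[
\langle P_t\widetilde Z_\alpha,P_{t'}\widetilde Z_\alpha\rangle=\min\{\tau_\alpha(t),\tau_\alpha(t')\}
=\langle\mathbf 1_{[0,\tau_\alpha(t)]},\mathbf 1_{[0,\tau_\alpha(t')]}\rangle_{L^2[0,1]} .
\]
The assignment $\mathbf 1_{[0,\tau_\alpha(t)]}\mapsto P_t\widetilde Z_\alpha$ therefore extends to an isometry on the closed real span of these indicators. Extend it by zero on the orthogonal complement, to get a real linear contraction $\Gamma_\alpha\colon L^2[0,1]\to\calG_\calX$.

Let $(\chi_n)_{n\ge1}$ be the orthonormal Haar basis, with $\chi_1=1$ and generation $j\ge0$ indexed by $2^j<n\le2^{j+1}$. An indicator $\mathbf 1_{[0,\tau]}$ has at most one nonzero coefficient in generation $j$, and its modulus is at most $2^{-j/2}$. Since $q>2$, we can choose $\beta$ with $1/q<\beta<1/2$. Then
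\begin{equation}\label{eq:haar}
\sup_{\tau\in[0,1]}\sum_nn^\beta|\langle\mathbf 1_{[0,\tau]},\chi_n\rangle|\le1+\sum_{j\ge0}2^{(j+1)\beta-j/2}<\infty .
\end{equation}
Define $V_{\alpha,n}=2^{-|\alpha|}n^{-\beta}\Gamma_\alpha\chi_n$. Since $\beta q>1$, we have $\sum_{\alpha,n}\|V_{\alpha,n}\|^q<\infty$. By \eqref{eq:series},
\[
U_{t,\omega}=\sum_{\alpha,n}a_{\alpha,n}V_{\alpha,n},
\qquad
a_{\alpha,n}=\frac{(2i\omega)^\alpha}{\alpha!}\,\|Z_\alpha\|\,n^\beta\langle\mathbf 1_{[0,\tau_\alpha(t)]},\chi_n\rangle .
\]
The bounds in \eqref{eq:series} and \eqref{eq:haar} give $\sum_{\alpha,n}|a_{\alpha,n}|\le C\exp(2b\sum_j|\omega_j|)<\infty$. The family $(V_{\alpha,n})$ does not depend on $t$ or $\omega$, so Lemma~\ref{lem:shrink} gives one space realising all the features. The choice $E_0=L^2(\calX)$ proves part 2, because $L^2(\calX)\oplus_q\ell^q$ has cotype $q$. The choice $E_0=C(\calX)$ proves part 3.
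\end{proof}

For a countable set of window sizes $t_1,t_2,\dots$, apply Lemma~\ref{lem:shrink} with $q=2$ and $E_0=L^2(\calX)$ to the variables $2^{-j}(2b)^{-|\alpha|}P_{t_j}Z_\alpha$. By \eqref{eq:series}, this gives the Hilbert path space mentioned after Theorem~\ref{thm:cotype}.

\section{Proofs of Section~\ref{sec:posterior}: Posterior Variance of Fourier Features}\label{sup:posterior}

Gaussian conditioning is orthogonal projection onto the span of the $Y_n$. For fixed inputs, therefore,
\begin{equation}\label{eq:postvar}
\Var(U\mid Y)=\min_{a\in\bbC^N}\Big\{\Big\|U-\sum_na_nF(x_n)\Big\|^2+\sigma^2|a|^2\Big\}.
\end{equation}
For $U\in\calG_\calX$ and $\lambda>0$ define the continuous analogue
\[
v_U(\lambda)=\inf_{f\in L^2(\calX)}\big\{\|U-F[f]\|^2+\lambda\|f\|_{L^2}^2\big\}.
\]
The lower bound in the next lemma is a version, for a single functional, of the learning curve bound of \citet{Opper1999}.

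\begin{lemma}\label{lem:design}
For independent uniform inputs on $\calX$ and any $U\in\calG_\calX$,
\[
v_U\big(\sigma^2|\calX|/N\big)\le\bbE_X\Var(U\mid Y)\le v_U\big((\sigma^2+k(0))|\calX|/N\big).
\]
\end{lemma}

\begin{proof}
Given $f$, use $a_n=|\calX|f(x_n)/N$ in \eqref{eq:postvar}. Then $\bbE_X|a|^2=|\calX|\|f\|_{L^2}^2/N$. As a function of the inputs, $\sum_na_nF(x_n)$ is a sum of independent $\calG_\calX$-valued terms. Its mean is $F[f]$ and its variance is at most $k(0)\,\bbE_X|a|^2$. This proves the upper bound.

For the lower bound let $a$ be the minimiser in \eqref{eq:postvar}, which depends continuously on the inputs. By Cauchy--Schwarz, the functional $g\mapsto\bbE_X\sum_na_ng(x_n)$ on $L^2(\calX)$ has squared norm at most $N\,\bbE_X|a|^2/|\calX|$. It is therefore integration against some $f$ with $|\calX|\|f\|_{L^2}^2/N\le\bbE_X|a|^2$. Taking $g=\langle F(\cdot),V\rangle$ for $V\in\calG_\calX$ shows that $\bbE_X\sum_na_nF(x_n)=F[f]$. Jensen's inequality in \eqref{eq:postvar} finishes the proof.
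\end{proof}

\begin{lemma}\label{lem:K}
Let $k$ be Mat\'ern-$\nu$, $s=\nu+d/2$ and $U=U_{1,\omega}$. Then $v_U(\lambda)\asymp\lambda^{1/(2s)}$ as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
Let $V\mapsto\widehat V$ be the isometry from $\calG_{\bbR^d}$ into $L^2(\psi(\xi)\,d\xi)$ that sends $F(x)$ to $e^{ix\cdot\xi}$. It sends $F[f]$ to $\widehat f(\xi)=\int f(x)e^{ix\cdot\xi}dx$, and it turns $S_z$ into multiplication by $e^{iz\cdot\xi}$. Below, $\|\cdot\|_{L^2}$ always refers to Lebesgue measure. By Theorem~\ref{thm:boundary},
\begin{equation}\label{eq:twosided}
c\sqrt h\le\sd_{1-h}(U)\le C\sqrt h\qquad\text{for small }h>0 .
\end{equation}

\emph{Lower bound.} Fix an integer $p\ge s$ and let $h<1/(2p)$. Partition $\calX$ into finitely many Borel sets $B_m$, each within distance $r/2$ of a point $z_m\in\calX$. For $x\in B_m$ and $1\le j\le p$,
\[
x-2jhz_m=(1-2jh)x+2jh(x-z_m)\in(1-2jh)\calX+jh\calX\subset(1-h)\calX .
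\]
Let $f\in L^2(\calX)$ and $f_m=f\mathbf 1_{B_m}$. Then $F[f_m]$ differs from $(I-S_{-2hz_m})^pF[f_m]$ by an element of $\calG_{(1-h)\calX}$. Using $|1-e^{iy}|^{2p}\le4^p|y|^{2s}$, \eqref{eq:matern} and Plancherel's theorem,
\[
\sd_{1-h}(F[f_m])^2\le\int|1-e^{-2ihz_m\cdot\xi}|^{2p}\,|\widehat{f_m}(\xi)|^2\psi(\xi)\,d\xi\le Ch^{2s}\|f_m\|_{L^2}^2 .
\]
The triangle inequality and \eqref{eq:twosided} give $c\sqrt h\le\|U-F[f]\|+Ch^s\|f\|_{L^2}$ for every $f$. Squaring, with $h=\lambda^{1/(2s)}$, proves the lower bound.

\emph{Upper bound.} From \eqref{eq:shift} we get $\|U-e^{i\omega\cdot z}S_zU\|\le2\sd_{1-h}(U)$ for $|z|\le rh$. Hence $\|U-S_zU\|\le C\sqrt h$ for such $z$. Let $\phi$ be a smooth probability density supported in the ball of radius $r$ about the origin, and put $\Phi_h=\int\phi(z)S_{hz}\,dz$. The operators $\Phi_h$ are commuting contractions, and
\begin{equation}\label{eq:mollify}
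\|U-\Phi_hU\|\le C\sqrt h .
\end{equation}
Since $\widehat\phi$ decays rapidly, $|\widehat\phi(h\xi)|^2\le Ch^{-2s}\psi(\xi)$ for $h\le1$. Thus
\begin{equation}\label{eq:bernstein}
\|\widehat{\Phi_hV}\|_{L^2}\le Ch^{-s}\|V\|\qquad\text{for all }V\in\calG_{\bbR^d}.
\end{equation}
If $V\in\calG_{(1-h)\calX}$, then $\Phi_hV=F[f]$ for some $f\in L^2(\calX)$. This is clear for finite combinations of point values, and it passes to limits by \eqref{eq:bernstein} and Plancherel's theorem.

Take $V=P_{1-h}U$ and the corresponding $f$. By \eqref{eq:twosided}, \eqref{eq:mollify} and \eqref{eq:bernstein},
\[
\|U-F[f]\|\le C\sqrt h,
\qquad
\|\widehat f\,\|_{L^2}\le\|\widehat{\Phi_hU}\|_{L^2}+Ch^{1/2-s}.
\]
To bound the remaining norm, use the identity $\Phi_h-\Phi_{2h}=\Phi_h(I-\Phi_{2h})-\Phi_{2h}(I-\Phi_h)$. With \eqref{eq:mollify} and \eqref{eq:bernstein}, it gives
\[
\|\widehat{\Phi_hU}\|_{L^2}\le\|\widehat{\Phi_{2h}U}\|_{L^2}+Ch^{1/2-s}.
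\]
Iterate until the scale reaches a fixed constant, where \eqref{eq:bernstein} bounds the norm. Since $s>1/2$, the geometric sum is $O(h^{1/2-s})$. Hence $v_U(\lambda)\le C(h+\lambda h^{1-2s})$, and we again take $h=\lambda^{1/(2s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
For the first statement put $U=U_{t,\omega}$ and $\Delta^2=\Var(U\mid Y)$. Let $a$ be the minimiser in \eqref{eq:postvar} and set $\mu=\sum_na_n\delta_{x_n}$. Then $\|U-F[\mu]\|\le\Delta$ and $\|\mu\|_{TV}\le\sqrt N|a|\le\sqrt N\Delta/\sigma$. By \eqref{eq:lower} and Lemma~\ref{lem:integrals}, there is $h_0>0$ such that
\[
c\sqrt h\le\sd_{t-h}(U)\le\Delta\big(1+C\sqrt N\,h^\nu\big)\qquad\text{for }0<h\le h_0 .
\]
The constants $c$, $C$ and $h_0$ do not depend on $N$ or on the inputs. Take $h=h_0N^{-1/(2\nu)}$.

For the second statement, the order of the true variance follows from Lemmas~\ref{lem:design} and~\ref{lem:K}. Let $g_1,\dots,g_M$ be the sines and cosines that define $Q^*$, so that $(C_{LD})_{mn}=g_m(x_n)$. The matrix $N^{-1}C_{LD}C_{DL}$ is an average of bounded independent matrices. Their common mean $G$ is the Gram matrix of the $g_m$ under the uniform distribution, which is positive definite.

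By Hoeffding's inequality, applied entrywise, $N^{-1}C_{LD}C_{DL}\succeq G/2$ with probability at least $1-Ce^{-cN}$. On this event, \eqref{eq:Sigma} gives $\Sigma^*\preceq2\sigma^2N^{-1}C_{LL}G^{-1}C_{LL}$. On its complement we still have $\Sigma^*\preceq C_{LL}$. Therefore
\[
\bbE_X\Var_{Q^*}(U_{1,\omega})\le\bbE_X\operatorname{tr}\Sigma^*=O(N^{-1}).
\]

For the third statement, let $(\varphi_j)$ be an orthonormal basis of $L^2(\calX)$ consisting of eigenfunctions of $T_k$. The eigenvalues $\lambda_j$ are positive because $\psi>0$. The variables $\lambda_j^{-1/2}F[\varphi_j]$ form an orthonormal basis of $\calG_\calX$. If $u_j$ are the coefficients of $U=U_{1,\omega}$ in this basis, then $e_\omega=\sum_ju_j\lambda_j^{1/2}\varphi_j$. So $e_\omega$ is in the range of $T_k^{(1+\theta)/2}$ exactly when $\sum_j|u_j|^2\lambda_j^{-\theta}<\infty$.

Minimising coordinate by coordinate gives $v_U(\lambda)=\sum_j|u_j|^2\lambda/(\lambda+\lambda_j)$. For $0<\theta<1$, Tonelli's theorem then gives
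\[
\int_0^\infty v_U(\lambda)\,\lambda^{-1-\theta}\,d\lambda=\frac{\pi}{\sin\pi\theta}\sum_j|u_j|^2\lambda_j^{-\theta}.
\]
Since $v_U\le\|U\|^2$, the integral converges at infinity. By Lemma~\ref{lem:K}, it converges at zero if and only if $\theta<1/(2s)=1/(2\nu+d)$. This threshold is below $1$ and the ranges decrease as $\theta$ grows, so the case $\theta\ge1$ follows as well.
\end{proof}

\end{document}
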